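\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\eps}{\varepsilon}
\newcommand{\esc}{\varepsilon_{\mathrm{sc}}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\mom}{\mathfrak{m}_2}

\title{Diffusion Sampling from a Single Contraction:\\ A Short Proof, Sequential and Parallel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta, Cai and Chen showed that a distribution with $L$-Lipschitz scores can be sampled to total variation error $\eps$ in $\wt O(L^{5/3}d^{5/12}/\eps)$ iterations, given accurate Lipschitz score estimates. We give a self-contained proof of about two pages. Our sampler applies randomized midpoints while the noise level is held fixed, so the analysis never has to control how the score changes with time. It uses no stochastic calculus, and reduces to one recursion of the form $E_r\le \frac12E_{r-1}+\text{error}$. The resulting bound is $\wt O(L^{4/3}d^{1/3}/\eps^{2/3})$, and score error $\wt O(\eps)$ suffices.

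The same sampler runs in $O(L\log^2)$ parallel rounds, which proves their parallel theorem with no further argument. Their theorem on log-concave sampling follows in one more paragraph.
\end{abstract}

\section{Introduction}

A diffusion model generates a sample by gradually removing noise, guided by estimates of the score functions of noisy versions of the data distribution $q$. Polynomially many evaluations of these estimates suffice for essentially every $q$~\cite{CCL23a}. For smooth distributions on $\R^d$, Chen et al.~\cite{CCL23b} brought the number down to $\wt O(\sqrt d)$. The main theorem of Gupta, Cai and Chen~\cite[Theorem 1.1]{GCC24} went below this: $\wt O(L^{5/3}d^{5/12}/\eps)$ iterations suffice when the score error is $\wt O(\eps/(d^{1/12}\sqrt L))$.\footnote{The notation $\wt O$ suppresses powers of logarithms of $d$, $L$, $1/\eps$ and the second moment of $q$.}

Their proof has several layers. It carries out a step-by-step bias and variance analysis of the randomized midpoint method~\cite{SL19} on the probability flow ODE. It also imports three estimates from~\cite{CCL23b}: a bound on the time derivative of the score, a short-time regularization theorem for underdamped Langevin dynamics, and a Girsanov bound for discretizing those dynamics. Li and Jiao~\cite{LJ25,JL25} later replaced the Langevin corrector by Gaussian noise and reached $d^{1/3}$. They still follow the ODE, and so must still bound the time derivative of the score.

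In this work we give a proof that needs none of the three estimates.

\begin{theorem}[Informal, see Theorem~\ref{thm:seq}]\label{thm:seq-inf}
Let $q$ have finite second moment. Assume that its scores along the forward process and their estimates are $L$-Lipschitz, and that the estimates have $L^2$ error $\wt O(\eps)$. Then a diffusion-based sampler (Algorithm~\ref{alg:main}) comes within $\eps$ of $q$ in total variation after $\wt O(L^{4/3}d^{1/3}/\eps^{2/3})$ score evaluations.
\end{theorem}

\noindent This implies~\cite[Theorem 1.1]{GCC24}: the hypotheses are the same, more score error is allowed, and each exponent is smaller. The sampler that achieves the bound is different from theirs, and that choice is what shortens the proof. We do not reanalyze their particular algorithm.

Because our sampler is a fixed point iteration, it is already parallel, and we recover~\cite[Theorem 1.2]{GCC24}.

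\begin{theorem}[Informal, see Theorem~\ref{thm:par}]\label{thm:par-inf}
The score evaluations in Theorem~\ref{thm:seq-inf} can be made in $O(L\Lambda^2)$ parallel rounds, where $\Lambda$ is logarithmic in all parameters.
\end{theorem}

\noindent The same lemmas also give~\cite[Theorem 1.3]{GCC24}. For this last result only, we start from the Wasserstein guarantee of Shen and Lee, as~\cite{GCC24} does.

\begin{theorem}[Informal, see Theorem~\ref{thm:lc}]\label{thm:lc-inf}
A strongly log-concave distribution with condition number $\kappa$ can be sampled to total variation error $\eps$ with $\wt O(\kappa^{4/3}d^{1/3}/\eps^{2/3})$ evaluations of its score.
\end{theorem}

\subsection{Related work}

The closest earlier proof, and the simplest we know of, is that of Li and Jiao~\cite{LJ25,JL25}. They obtain $\wt O(Ld^{1/3}/\eps^{2/3})$, a rate that our argument matches after a short addition (Remark~\ref{rem:L}), so we claim no new rate. We take from them the use of added Gaussian noise to turn mean squared error into KL divergence; see also restart sampling~\cite{XDC23}. The theorem of~\cite{JL25} allows weaker smoothness than we do, but it measures the score error at the numerical iterates. As in~\cite{GCC24}, we assume accuracy only under the true marginals.

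Huang et al.~\cite{HZD24} and Wainwright~\cite{Wai26} treat each reverse transition as a strongly log-concave sampling problem, in the spirit of the proximal sampler~\cite{LST21}. We use the same decomposition. In such reductions the discretization analysis is left to the inner sampler. For example, the total variation bound below $\sqrt d$ stated in~\cite{Wai26} invokes~\cite{GCC24} itself. Chen et al.~\cite{CCDR26} simulate reverse transitions to high accuracy. Under an operator norm Lipschitz condition their bound is $\wt O(\min\{\sqrt{dL},d^{2/3}L^{1/3}\})$, which does not give $d^{5/12}$.

The parts of our inner sampler are also known. Bou-Rabee and Marsden~\cite{BM22} used randomized midpoints in Hamiltonian Monte Carlo (HMC) to get a $d^{1/3}$ Wasserstein bound. Solving the Gaussian part of the dynamics exactly is standard~\cite{BPSS11}. Picard iteration is used for sampling in~\cite{LSV18,SL19,ACV24,GCC24}, and across several time windows at once in~\cite{ZS25}. Measuring the quadrature error along the exact solution is the approach of Kruse and Wu~\cite{KW17} to randomized ODE solvers. Our contribution is to combine these parts so that mixing, discretization and score error are all handled by one recursion.

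\paragraph{Recent work.} Chen, Chewi, Lu and Zhang~\cite{CCLZ26} use Picard HMC with higher-order quadrature to reach $d^{1/6}$ for log-concave targets with exact gradients, through a much longer analysis. They pass from Wasserstein to KL guarantees by repeatedly adding noise and sampling a posterior. Appendix~\ref{sec:lc} is a simple instance of that idea.

\section{Preliminaries}

We write $|x|$ for the Euclidean norm, $\|A\|=(\E|A|^2)^{1/2}$ for the $L^2$ norm of a random vector, and $\gamma_v$ for $\mathcal N(0,vI_d)$.

\subsection{Forward process}

The forward Ornstein--Uhlenbeck process has marginals $q_t=\law(e^{-t}X+\sqrt{1-e^{-2t}}\,G)$, where $X\sim q$ and $G\sim\gamma_1$ are independent. We are given estimates $\wh s_t$ of $\nabla\ln q_t$. It is convenient to undo the scaling and work with $p_v=q*\gamma_v$. Setting $a=e^{-t}=(1+v)^{-1/2}$, we have
\begin{equation}\label{eq:rescale}
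\nabla\ln p_v(x)=a\,(\nabla\ln q_t)(ax),\qquad\text{which we estimate by}\qquad \wt s_v(x):=a\,\wh s_t(ax).
\end{equation}

\subsection{Hamiltonian dynamics}\label{sec:ham}

Let $\nu$ be a positive $C^2$ density with Lipschitz score. The flow of $\ddot z=\nabla\ln\nu(z)$ exists for all time. It conserves the energy $|\dot z|^2/2-\ln\nu(z)$ and, by Liouville's theorem, volume in phase space. Hence it preserves the law $\nu\otimes\gamma_1$ of $(z,\dot z)$.

Apart from this fact, the proof of Theorem~\ref{thm:seq-inf} uses only calculus and the basic properties of KL divergence: the chain rule, data processing, joint convexity and Pinsker's inequality.

\subsection{Assumptions}

Our assumptions for diffusion sampling are those of~\cite{GCC24}. As there, $L\ge1$.

\begin{assumption}[Second moment]\label{as:mom}
$\mom^2:=\E_{x\sim q}|x|^2$ is finite.
\end{assumption}
\begin{assumption}[Smoothness]\label{as:lip}
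Each $\nabla\ln q_t$, $t\ge0$, is $L$-Lipschitz, and so is each estimate $\wh s_t$ that the sampler uses.
\end{assumption}
\begin{assumption}[Accuracy]\label{as:err}
Each estimate that the sampler uses satisfies $\E_{x\sim q_t}|\wh s_t(x)-\nabla\ln q_t(x)|^2\le\esc^2$.
\end{assumption}

\section{Technical overview}

\subsection{Sequential algorithm}

Each stage of the sampler has a predictor step, which removes Gaussian noise of variance $\eta$, and a corrector step, which puts half of that variance back. For $t,u\in[0,\pi/2]$, let
\[
\phi(t,u)=\sin\big(\max\{t-u,0\}\big).
\]
This kernel takes values in $[0,1]$ and is $1$-Lipschitz in $u$.

\begin{algorithm}[H]
\caption{\textsc{PredictorStep}}\label{alg:pred}
\textbf{Input parameters:} point $y$, variance $\eta$, score estimate $\wh s$, number of midpoints $N\ge2$.
\begin{enumerate}
\item Set $h=\pi/(2N)$, $R=\lceil2\log_2N\rceil$ and $\wh g(z)=\sqrt\eta\,\wh s(y+\sqrt\eta\,z)$.
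\item For $i=0,\dots,R$, draw an independent $\xi_i\sim\gamma_1$, and let $\wh z^{(0)}_i$ be the zero path on $[0,\pi/2]$.
\item For $r=1,\dots,R$:
\begin{enumerate}
\item Draw fresh independent midpoints $\tau_j$, uniform in $[(j-1)h,jh]$, for $j=1,\dots,N$.
\item For $r-1\le i\le R$, let
$\wh w^{(r)}_i(t)=\xi_i\sin t+h\sum_{j=1}^N\phi(t,\tau_j)\,\wh g\big(\wh z^{(r-1)}_i(\tau_j)\big)$.
\item For $r\le i\le R$, let
$\wh z^{(r)}_i(t)=\wh w^{(r)}_{i-1}(\pi/2)\cos t+\wh w^{(r)}_i(t)$.
\end{enumerate}
\item Return $y+\sqrt\eta\,\wh z^{(R)}_R(0)$.
\end{enumerate}
\end{algorithm}

\noindent Each of the $R$ rounds makes at most $(R+1)N$ score evaluations. Expanding $\sin(t-\tau_j)$ turns the sum in 3(b) into two prefix sums, so the remaining arithmetic is $O(d)$ per evaluation.

\begin{algorithm}[H]
\caption{\textsc{Sampler}}\label{alg:main}
\textbf{Input parameters:} initial variance $v_0$, number of stages $K$, number of midpoints $N$.
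\begin{enumerate}
\item Draw $\wh Y_0\sim\gamma_{v_0}$.
\item For $k=0,\dots,K-1$, with $\eta_k=v_k/(9L)$ and $v_{k+1}=v_k-\eta_k/2$:
\begin{enumerate}
\item (Predictor) Let $\wh X_k$ be the output of Algorithm~\ref{alg:pred} on $(\wh Y_k,\ \eta_k,\ \wt s_{v_k-\eta_k},\ N)$.
\item (Corrector) Let $\wh Y_{k+1}=\wh X_k+\sqrt{\eta_k/2}\;G_k$, with a fresh $G_k\sim\gamma_1$.
\end{enumerate}
\item Return $\wh Y_K$.
\end{enumerate}
\end{algorithm}

\subsection{Predictor step -- randomized midpoints at a fixed noise level}

Removing noise from $Y=X-\sqrt\eta Z$ amounts to resampling $Z$ given $Y$. The Hamiltonian dynamics for this posterior is $\ddot z=-z+g(z)$, where $g$ is the rescaled score of $X$. When $\eta$ is small, this is a harmonic oscillator with a force of small Lipschitz constant. We consider HMC legs that last a quarter period. Since $\cos(\pi/2)=0$, the end of a leg depends on its start only through $g$. The whole chain therefore solves a contractive fixed point equation, and Algorithm~\ref{alg:pred} iterates that equation. No separate mixing argument is needed.

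Randomized midpoints give error $N^{-3/2}$ for an integrand that is Lipschitz in time. Along the probability flow ODE the integrand is $\nabla\ln q_t(x_t)$. Its time derivative involves third derivatives of $\ln q_t$, which the assumptions do not directly bound, and this is why the earlier proofs need a separate estimate. Here $g$ is one fixed Lipschitz function, evaluated along a path whose velocity is standard Gaussian. The required regularity is immediate, and the quadrature error is $O(\sqrt{d/N^3})$.

We take all expectations over $Y$ as well. Every point of the exact chain then corresponds to a true sample of $X$, so the accuracy assumption applies to it directly.

\subsection{Corrector step and parallel algorithm}

After noise of variance $\eta/2$ is added, a mean squared error $e^2$ costs only $e^2/\eta$ in KL divergence. By the chain rule, this cost is evaluated at an exactly distributed input. It is $O(\esc^2/L+d/N^3)$ per stage, and there are $K=\wt O(L)$ stages, so $N\approx(Kd/\eps^2)^{1/3}$ midpoints suffice. The evaluations within a round do not depend on one another, which gives the parallel bound.

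\section{Discussion and Future Work}

We have shown that the guarantees of~\cite{GCC24} need no information about how scores at different noise levels are related. The sampler consults only $\wt O(L)$ noise levels, all fixed in advance. The proof does rely on global Lipschitz bounds for both the scores and their estimates. It would be interesting to find an equally short argument under the high-probability smoothness of~\cite{JL25}, or one that carries the $d^{1/6}$ rate of~\cite{CCLZ26} over to $L^2$-accurate scores.

\appendix

\paragraph{Roadmap.} Appendix~\ref{sec:seq} and the two elementary lemmas of Appendix~\ref{sec:helper} make up the whole proof of Theorem~\ref{thm:seq-inf}. Appendices~\ref{sec:par} and~\ref{sec:lc} deduce Theorems~\ref{thm:par-inf} and~\ref{thm:lc-inf}.

\section{Sequential algorithm}\label{sec:seq}

\subsection{Predictor step}

\begin{lemma}[Predictor error]\label{lem:pred}
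Let $p$ be a positive $C^2$ density with score $s$. Suppose that $s$ and $\wh s$ are $\beta$-Lipschitz, that $\E_p|\wh s-s|^2\le\zeta^2$, and that $\eta\beta\le1/8$. Let $\wh X$ be the output of Algorithm~\ref{alg:pred} on input $Y\sim p*\gamma_\eta$. Then $(Y,\wh X)$ can be coupled with some $X'\sim p$ so that
\[
\|\wh X-X'\|^2\le85\,\eta\,\big(\eta\zeta^2+d/N^3\big).
\]
\end{lemma}

\begin{proof}
\emph{The exact chain.} Write $Y=X-\sqrt\eta Z$ with $X\sim p$ and $Z\sim\gamma_1$ independent, and put $g(z)=\sqrt\eta\,s(Y+\sqrt\eta z)$. Both $g$ and $\wh g$ are $\frac18$-Lipschitz. Given $Y$, the density of $Z$ is proportional to $e^{-|z|^2/2}p(Y+\sqrt\eta z)$, so its score is $-z+g(z)$. Using the algorithm's $\xi_i$, define paths $z_0,\dots,z_R$ on $[0,\pi/2]$ by
\[
\ddot z_i=-z_i+g(z_i),\qquad\dot z_i(0)=\xi_i,\qquad z_0(0)=Z,\qquad z_i(0)=z_{i-1}(\pi/2)\quad(i\ge1).
\]
By Section~\ref{sec:ham}, applied conditionally on $Y$ to each leg in turn, $(Y,z_i(t),\dot z_i(t))$ has the law of $(Y,Z,\xi_0)$ for all $i$ and $t$. In particular $Y+\sqrt\eta\,z_i(t)\sim p$. Together with Lemma~\ref{lem:smooth}(i), this gives
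\begin{equation}\label{eq:stat}
\|z_i(t)\|=\|\dot z_i(t)\|=\sqrt d,\qquad\|g(z_i(t))\|\le\sqrt{d/8},\qquad\|(\wh g-g)(z_i(t))\|\le\sqrt\eta\,\zeta.
\end{equation}
By variation of constants, $z_i(t)=z_i(0)\cos t+w_i(t)$, where
\[
w_i(t)=\xi_i\sin t+\int_0^{\pi/2}\phi(t,u)\,g(z_i(u))\dd u.
\]
Since $\cos(\pi/2)=0$, the exact paths obey the same rule as step 3(c):
\begin{equation}\label{eq:fixed}
z_i(t)=w_{i-1}(\pi/2)\cos t+w_i(t)\qquad(i\ge1).
\end{equation}

\emph{Quadrature.} Fix $i$, $t$ and a round $r$ with midpoints $\tau_j$, and let $F(u)=\phi(t,u)g(z_i(u))$. By~\eqref{eq:stat} we have $\|z_i(u)-z_i(u')\|\le\sqrt d\,|u-u'|$, and therefore
\begin{equation}\label{eq:lipF}
\|F(u)-F(u')\|\le\Big(\sqrt{d/8}+\tfrac18\sqrt d\Big)|u-u'|\le\tfrac12\sqrt d\,|u-u'|.
\end{equation}
The midpoints are independent of $F$. So the errors $\Delta_j=\int_{(j-1)h}^{jh}\big(F(\tau_j)-F(u)\big)\dd u$ satisfy $\|\Delta_j\|\le\frac12\sqrt d\,h^2$, and given $F$ they are independent with mean zero. Hence
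\begin{equation}\label{eq:quad}
\Big\|\sum_{j=1}^N\Delta_j\Big\|\le\tfrac12\sqrt{dN}\,h^2\le\tfrac54\sqrt{d/N^3}.
\end{equation}

\emph{Contraction.} Let
\[
E_r=\max_{r\le i\le R}\ \sup_{t\in[0,\pi/2]}\|\wh z_i^{(r)}(t)-z_i(t)\|,
\]
so that $E_0=\sqrt d$. For $r\ge1$ and $i\ge r-1$,
\[
\wh w^{(r)}_i(t)-w_i(t)=h\sum_{j=1}^N\phi(t,\tau_j)\Big[\wh g\big(\wh z_i^{(r-1)}(\tau_j)\big)-g\big(z_i(\tau_j)\big)\Big]+\sum_{j=1}^N\Delta_j.
\]
The midpoint $\tau_j$ is independent of $(Y,z_i,\wh z_i^{(r-1)})$. Conditioning on it, and adding and subtracting $\wh g(z_i(\tau_j))$, we see that each bracket has norm at most $\frac18E_{r-1}+\sqrt\eta\,\zeta$. For $i\ge r$, step 3(c) and~\eqref{eq:fixed} bound the error of $\wh z_i^{(r)}$ by the errors of $\wh w_{i-1}^{(r)}$ and $\wh w_i^{(r)}$ added together. Since $hN=\pi/2$, \eqref{eq:quad} yields
\[
E_r\le2\Big[\tfrac\pi2\big(\tfrac18E_{r-1}+\sqrt\eta\,\zeta\big)+\tfrac54\sqrt{d/N^3}\Big]\le\tfrac12E_{r-1}+\pi\sqrt\eta\,\zeta+\tfrac52\sqrt{d/N^3}.
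\]
As $2^{-R}\le N^{-3/2}$, it follows that $E_R\le7\sqrt\eta\,\zeta+6\sqrt{d/N^3}$. Take $X'=Y+\sqrt\eta\,z_R(0)\sim p$. Then $\|\wh X-X'\|\le\sqrt\eta\,E_R$, and Cauchy--Schwarz with $7^2+6^2=85$ finishes the proof.
\end{proof}

\subsection{Corrector step}

\begin{lemma}[KL error of one stage]\label{lem:stage}
In the setting of Lemma~\ref{lem:pred}, let $Q$ be the Markov kernel that runs Algorithm~\ref{alg:pred} and then adds independent $\gamma_{\eta/2}$ noise. For every distribution $\mu$,
\[
\KL(p*\gamma_{\eta/2}\,\|\,\mu Q)\le\KL(p*\gamma_\eta\,\|\,\mu)+85\big(\eta\zeta^2+d/N^3\big).
\]
\end{lemma}

\begin{proof}
Take $(Y,\wh X,X')$ from Lemma~\ref{lem:pred}, so that $Q(y,\cdot)=\law(\wh X\mid Y=y)*\gamma_{\eta/2}$. The kernel $P(y,\cdot)=\law(X'\mid Y=y)*\gamma_{\eta/2}$ maps $p*\gamma_\eta$ to $p*\gamma_{\eta/2}$. By data processing and the chain rule,
\[
\KL(p*\gamma_{\eta/2}\,\|\,\mu Q)\le\KL(p*\gamma_\eta\,\|\,\mu)+\E\,\KL\big(P(Y,\cdot)\,\|\,Q(Y,\cdot)\big).
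\]
Lemma~\ref{lem:noise}, applied conditionally on $Y$, bounds the last term by $\|\wh X-X'\|^2/\eta$.
\end{proof}

\subsection{End-to-end analysis}

\begin{theorem}[Guarantee for the sampler]\label{thm:seq}
Let Assumptions~\ref{as:mom}--\ref{as:err} hold and let $0<\eps<1$. Set
\[
v_0=\frac{3(1\vee\mom^2)}{\eps^2},\qquad\Lambda=\ln\frac{Ldv_0}{\eps},\qquad K=\lceil18L\Lambda\rceil,\qquad N=\Big\lceil8\Big(\frac{Kd}{\eps^2}\Big)^{1/3}\Big\rceil.
\]
If $\esc\le\eps/(35\sqrt\Lambda)$, then the output of Algorithm~\ref{alg:main} satisfies $\TV(\law(\wh Y_K),q)\le\eps$. The number of score evaluations is
\[
O\Big(\frac{L^{4/3}d^{1/3}}{\eps^{2/3}}\,\Lambda^{4/3}\log^2N\Big)=\wt O\Big(\frac{L^{4/3}d^{1/3}}{\eps^{2/3}}\Big).
\]
\end{theorem}

\begin{proof}
Consider stage $k$, and let $v=v_k-\eta_k=(9L-1)\eta_k\ge8L\eta_k$. The density $p=p_v$ is smooth and positive. By~\eqref{eq:rescale}, its score and the estimate $\wt s_v$ satisfy the Lipschitz and accuracy bounds of Lemma~\ref{lem:pred} with $\beta=L/v$ and $\zeta^2=\esc^2/v$. Thus $\eta_k\beta\le1/8$ and $\eta_k\zeta^2\le\esc^2/(8L)$. Moreover $p*\gamma_{\eta_k}=p_{v_k}$ and $p*\gamma_{\eta_k/2}=p_{v_{k+1}}$.

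Lemma~\ref{lem:noise} with $A\sim q$ and $B=0$ gives $\KL(p_{v_0}\,\|\,\gamma_{v_0})\le\mom^2/(2v_0)$. Applying Lemma~\ref{lem:stage} at each stage, and using $K\le19L\Lambda$, we get
\[
\KL\big(p_{v_K}\,\|\,\law(\wh Y_K)\big)\le\frac{\mom^2}{2v_0}+\frac{85K\esc^2}{8L}+\frac{85Kd}{N^3}\le\frac{\eps^2}6+\frac{\eps^2}6+\frac{\eps^2}6.
\]
By Pinsker's inequality, $\TV(p_{v_K},\law(\wh Y_K))\le\eps/2$. Also $v_K=(1-\frac1{18L})^Kv_0\le e^{-\Lambda}v_0=\eps/(Ld)$, so $\TV(q,p_{v_K})\le\eps/2$ by Lemma~\ref{lem:smooth}(ii). Finally, the algorithm makes at most $KR(R+1)N$ evaluations.
\end{proof}

\begin{remark}[Linear dependence on $L$]\label{rem:L}
This refinement is not needed for the theorems above. For $p=p_v$, Tweedie's formulas give $s(x)=-\E[G\mid x]/\sqrt v$ and $\nabla s=(C-I)/v$, where $x=X+\sqrt v\,G$ with $X\sim q$, and $C=\mathrm{Cov}(G\mid x)$. Here $0\preceq C\preceq(1+L)I$ and $\E\operatorname{tr}C\le d$. Hence $\E_p|s|^2\le d/v$ and $\E_p\operatorname{tr}[(\nabla s)^2]\le3Ld/v^2$. Since $\eta\le v/(8L)$ and $\dot z_i(u)$ is a standard Gaussian independent of $(Y,z_i(u))$, both $g(z_i(u))$ and its derivative in $u$ have norm $O(\sqrt{d/L})$. So $d$ can be replaced by $O(d/L)$ in~\eqref{eq:lipF}, and also in Lemma~\ref{lem:pred} once $R$ is increased by $\lceil\log_2L\rceil$. Then $N=O((\Lambda d/\eps^2)^{1/3})$ suffices, for a total of $\wt O(Ld^{1/3}/\eps^{2/3})$ evaluations.
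\end{remark}

\section{Parallel algorithm}\label{sec:par}

\begin{theorem}[Parallel rounds]\label{thm:par}
In the setting of Theorem~\ref{thm:seq}, Algorithm~\ref{alg:main} can be run in $O(L\Lambda^2)$ rounds, each consisting of $\wt O((Ld/\eps^2)^{1/3})$ simultaneous score evaluations.
\end{theorem}

\begin{proof}
The query points in step 3(b) of Algorithm~\ref{alg:pred} are determined by the previous round and the new midpoints. So there are $KR$ rounds of at most $(R+1)N$ queries each, and $R=O(\log N)=O(\Lambda)$.
\end{proof}

\section{Log-concave sampling in total variation}\label{sec:lc}

Let $q\propto e^{-f}$, where $f\in C^2$ and $0\prec mI\preceq\nabla^2f\preceq LI$, and put $\kappa=L/m$. As in~\cite{GCC24}, we are given the minimizer of $f$ and exact access to $\nabla f$. No scores of noisy versions of $q$ are available.

\begin{theorem}[Theorem 3 of~\cite{SL19}]\label{thm:SL}
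For $0<\theta<1$, the randomized midpoint method started at the minimizer of $f$ returns a sample whose law is within $\theta\sqrt{d/m}$ of $q$ in $W_2$. It uses $\wt O(\kappa^{7/6}\theta^{-1/3}+\kappa\,\theta^{-2/3})$ evaluations of $\nabla f$.
\end{theorem}

\begin{theorem}[Log-concave guarantee]\label{thm:lc}
For $0<\eps<1$, one can sample within total variation distance $\eps$ of $q$ using $\wt O(\kappa^{4/3}d^{1/3}/\eps^{2/3})$ evaluations of $\nabla f$.
\end{theorem}

\begin{proof}
Let $\eta_k=2^{-k}/(8L)$, $K=\lceil\log_2(d/\eps)\rceil$ and $N=\lceil8(Kd/\eps^2)^{1/3}\rceil$. Theorem~\ref{thm:SL} with $\theta=\eps/(4\sqrt{\kappa d})$ gives $W_2$ error at most $\eps/(4\sqrt L)$ within the stated budget. Add $\gamma_{\eta_0}$ noise to that sample and call the resulting law $\mu_0$. By Lemma~\ref{lem:noise}, $\KL(q*\gamma_{\eta_0}\,\|\,\mu_0)\le\eps^2/4$.

For $k=0,\dots,K-1$, obtain $\mu_{k+1}$ from $\mu_k$ by the kernel of Lemma~\ref{lem:stage} with $p=q$, $\wh s=-\nabla f$ and $\eta=\eta_k$. These stages cost $\wt O(d^{1/3}/\eps^{2/3})$ evaluations in all. Since $\zeta=0$,
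\[
\KL(q*\gamma_{\eta_K}\,\|\,\mu_K)\le\eps^2/4+85Kd/N^3\le\eps^2/2.
\]
Pinsker's inequality and Lemma~\ref{lem:smooth}(ii) give $\TV(q,\mu_K)\le\eps/2+\eps/16$.
\end{proof}

\section{Helper lemmas}\label{sec:helper}

Both lemmas are standard. For the translation argument behind Lemma~\ref{lem:smooth}(i), see~\cite{Neg22}.

\begin{lemma}\label{lem:noise}
For jointly distributed random vectors $A,B$ and $v>0$,
\[
\KL\big(\law(A)*\gamma_v\,\|\,\law(B)*\gamma_v\big)\le\|A-B\|^2/(2v).
\]
\end{lemma}

\begin{proof}
For constant $A$ and $B$ this is the formula for the divergence between two Gaussians. Average over $(A,B)$ and use joint convexity.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $p$ be a density on $\R^d$ whose score $s$ is $\beta$-Lipschitz. Then \textup{(i)} $\E_p|s|^2\le\beta d$, and \textup{(ii)} $\TV(p,p*\gamma_v)\le\beta dv/2$ for every $v>0$.
\end{lemma}

\begin{proof}
Smoothness gives $\ln p(x\pm w)\ge\ln p(x)\pm\langle s(x),w\rangle-\beta|w|^2/2$. Since $\cosh b\ge1+b^2/2$,
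\[
\frac{p(x+w)+p(x-w)}2\ge p(x)\,e^{-\beta|w|^2/2}\Big(1+\tfrac12\langle s(x),w\rangle^2\Big).
\]
Integrating over $x$ gives $\E_p\langle s,w\rangle^2\le2(e^{\beta|w|^2/2}-1)$. Divide by $|w|^2$, let $w\to0$ along each coordinate axis, and sum to get (i). Averaging instead over $w\sim\gamma_v$ gives $p*\gamma_v\ge(1-\beta dv/2)\,p$ pointwise. Therefore $\TV(p,p*\gamma_v)=\int(p-p*\gamma_v)_+\le\beta dv/2$, which is (ii).
\end{proof}

\end{document}
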